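# Multi-Commodity Flows and the Approximability of the Metric Sequential Ordering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sequential ordering problem* (SOP) asks for a cheapest Hamiltonian path that respects a given partial order on $n$ nodes. We consider costs that are non-negative and satisfy the triangle inequality, but need not be symmetric. We show that the continuous relaxation of a multi-commodity flow formulation of Letchford & Salazar can be rounded, in deterministic polynomial time, with a loss of $n^{1/2+o(1)}$. We also show that a ratio of $n^{1/2-\varepsilon}$ is NP-hard to attain, for every fixed $\varepsilon>0$. The best possible exponent for the problem is therefore $1/2$, unless P = NP. Finally, we prove that the two strongest formulations of Letchford & Salazar have worst-case integrality gap $n^{1/2\pm o(1)}$ on such instances, whereas their two simpler formulations have gap $\Omega(n)$.

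**Keywords:** sequential ordering, precedence constraints, multi-commodity flows, integrality gaps, approximation algorithms.

## 1 Introduction

An instance of the *sequential ordering problem* (SOP), due to Escudero [8], consists of a node set $V=\{1,\dots,n\}$, a cost $c(u,v)$ for each ordered pair of nodes, and a partial order $\prec$ with least element $1$ and greatest element $n$. A Hamiltonian path is *feasible* if it visits $u$ before $v$ whenever $u\prec v$. We seek a feasible path of minimum cost, and denote this cost by OPT.

We call an instance *metric* if the costs are non-negative rationals, with $c(u,u)=0$ and $c(u,v)\le c(u,z)+c(z,v)$ for all $u,v,z$. Symmetry is not required. Travel times in a road network are of this kind. With arbitrary non-negative costs, it is already NP-hard to decide whether OPT is zero.

Two lines of work motivate this paper:

- Letchford & Salazar [17] gave four *multi-commodity flow* (MCF) formulations of the SOP, called MCF1 to MCF4. The last two contain new *precedence-dipath* equations, and gave much better bounds in experiments. Their worst-case quality was not determined.
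- Charikar *et al.* [7] showed that precedences rule out a constant approximation ratio, unless P = NP. The ratio that can actually be attained remained unknown (see [2, 6]).

We show that these two questions have the same answer. Let $w$ and $h$ be the largest cardinalities of an antichain and a chain of $\prec$, respectively. For metric instances, we prove the following:

- A feasible path whose cost is within a factor
$$\min\{\sqrt n,\,w,\,h\}\cdot 2^{O(\sqrt{\log n\log\log n})}$$
of the MCF3 bound can be found in deterministic polynomial time (Theorem 4).
- For every fixed $\varepsilon>0$, it is NP-hard to approximate OPT within $\max\{\sqrt n,w,h\}^{1-\varepsilon}$ (Theorem 5).
- The integrality gap is $\Omega(\sqrt{n/\log n})$ for MCF3 and MCF4, and $\Omega(n)$ for MCF1 and MCF2 (Theorem 6 and Proposition 5).

Thus the precedence-dipath equations reduce the gap from at least linear to $n^{1/2+o(1)}$. Unless P = NP, no lower bound computable in polynomial time has a smaller exponent.

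Section 2 reviews earlier work. Section 3 shows how to decompose a fractional solution of MCF3, and Section 4 turns the decomposition into a path. Section 5 gives the lower bounds, and Section 6 lists some open questions.

Our conventions are as follows. Logarithms are to base 2, and $\lambda=\lfloor\log n\rfloor+1$. The unit vector of node $v$ is $e_v$. A *flow* is a non-negative rational vector indexed by the ordered pairs of distinct nodes. It is a *unit $(u,v)$-flow* if its vector of net outflows is $e_u-e_v$. It may contain circuits, and we allow $u=v$. A set $Y\subseteq X$ is an *ideal* of $X$ if $u\in X$, $v\in Y$ and $u\prec v$ imply $u\in Y$. A *layering* of $X$ is an ordered partition $(L_1,\dots,L_m)$, possibly with empty parts, in which each $L_1\cup\dots\cup L_j$ is an ideal of $X$. A node is *free* if it is comparable only with $1$ and $n$. Finally, $\mathrm{LP}_i$ is the optimal value of the continuous relaxation of MCF$i$. The *integrality gap* of MCF$i$ is the supremum of $\mathrm{OPT}/\mathrm{LP}_i$ over metric instances with at most $n$ nodes and $\mathrm{OPT}>0$.

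## 2 Literature Review

Subsection 2.1 recalls the formulations, Subsection 2.2 covers approximation, and Subsection 2.3 states three known theorems that we use.

### 2.1 MCF formulations

The polytope of the SOP was studied by Balas *et al.* [3], and an MCF formulation was given by Hernández & Salazar [12]. We follow [17].

Let $B^-$ consist of the pairs $(p,q)$ with $p\prec q$ and no node strictly between them. Let $A$ consist of $B^-$ and all ordered pairs of incomparable nodes. The relaxation of MCF1 minimises $c\cdot x$ over flows $x$ supported on $A$. One unit of $x$ must leave each node except $n$, and one unit must enter each node except $1$. For each $(p,q)\in B^-$, there must also be a unit $(p,q)$-flow $f^{pq}\le x$.

In MCF2, the flow $f^{pq}$ may not enter $p$, leave $q$, or touch a predecessor of $p$ or a successor of $q$. MCF3 adds the *precedence-dipath* (PD) equations
$$\sum_{b\in D}f^b=x\qquad\text{for every dipath $D$ from $1$ to $n$ in $(V,B^-)$.}\tag{1}$$
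These are equivalent to a system of polynomial size [17, Theorem 7], so the relaxation can be solved in polynomial time.

For $v\in V$, let $g^v$ be the sum of the $f^b$ along a dipath from $1$ to $v$ in $(V,B^-)$. By (1), the choice of dipath does not matter. MCF4 adds the *incomparable pair* (IP) equations
$$\sum_z g^v_{uz}+\sum_z g^u_{vz}=1\qquad\text{for all incomparable $u,v$.}\tag{2}$$

### 2.2 Approximation

Building on work of Bhatia *et al.* [5], Charikar *et al.* [7] studied the symmetric metric case. They excluded constant ratios unless P = NP, and obtained polylogarithmic hardness under a stronger assumption. They also derived algorithms from those for the travelling salesman and $k$-server problems.

For symmetric costs and one chain of precedences, ratios below 2 are given in [2, 6]. Armbruster *et al.* [2] also obtain the ratio $\ell+1/2+e^{-\ell}$ for $\ell$ independent chains. For asymmetric costs without precedences, the standard relaxations have constant gap, both for tours [18] and for paths [15].

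To our knowledge, neither a sublinear ratio nor a hardness factor polynomial in $n$ has been published for the general metric SOP.

Several of our tools have earlier sources. Subsection 3.2 uses the *narrow cuts* of An *et al.* [1] and Friggstad *et al.* [11], and its purpose resembles that of the path-to-tour reduction in [15]. The delays in Section 4 follow an idea of Leighton *et al.* [16]. We choose them by the method of Beck & Fiala [4] (see also [14]).

### 2.3 Tours, splitting and colouring

**Theorem 1 (Svensson, Tarnawski & Végh [18])** *Given metric costs on a set $C$, one can find in polynomial time a tour of $C$ whose cost is at most a constant times that of any circulation on $C$ in which at least one unit leaves each non-empty proper subset.*

**Theorem 2 (Frank [10], Jackson [13])** *Let $z$ be a node of an Eulerian directed multigraph. The arcs at $z$ can be arranged in pairs $(u,z),(z,v)$, and each pair replaced with $(u,v)$, without reducing the arc-connectivity from any other node to any other node.*

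**Theorem 3 (Zuckerman [19], after Feige & Kilian [9])** *For every fixed $0<\eta<1/2$, it is NP-hard to distinguish graphs on $\nu$ vertices with chromatic number at most $\nu^\eta$ from those with chromatic number at least $\nu^{1-\eta}$.*

## 3 Decomposing a Solution of MCF3

From now on, all instances are metric. The PD equations allow a fractional solution to be restricted to an interval of the partial order. We use this to break an instance into parts with smaller fractional cost. Every construction in this section takes polynomial time.

### 3.1 Certificates

For non-empty $X\subseteq V$, let $\operatorname{diam}(X)=\max_{u,v\in X}c(u,v)$, and define
$$c_X(u,v)=\min\{c(u,v),\operatorname{diam}(X)\}\qquad(u,v\in V).$$
These costs satisfy the triangle inequality and agree with $c$ on $X$. Moreover, $c_Y\le c_X$ when $Y\subseteq X$.

**Definition 1** *A certificate for $X$ consists of nodes $s,t\in V$, a unit $(s,t)$-flow $F$, and a unit $(s,v)$-flow $g^v\le F$ for each $v\in X$, such that $g^u\le g^v$ whenever $u\prec v$. Its value is $c_X\cdot F$.*

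The flows may use nodes outside $X$. Note that $F-g^v$ is a unit $(v,t)$-flow, and that $g^v-g^u$ is a unit $(u,v)$-flow when $u\preceq v$.

**Lemma 1** *The set $V$ has a certificate of value $\mathrm{LP}_3$.*

**Proof.** Take an optimal solution of the relaxation. Put $s=1$, $t=n$ and $F=x$, and define $g^v$ as in Subsection 2.1. If $u\prec v$, a dipath from $1$ to $u$ extends to one from $1$ to $v$, so $g^u\le g^v$. Finally, $g^n=x$ by (1). □

Given a certificate for $X$, we call $\tau(v)=c_X\cdot g^v$ the *time* of $v$. It is non-decreasing along $\prec$, and lies between zero and the value of the certificate.

**Lemma 2** *Let $p,q\in X$, and let $Y$ be a non-empty subset of $\{v\in X:p\preceq v\preceq q\}$. Then $Y$ has a certificate of value at most $\tau(q)-\tau(p)$.*

**Proof.** Use the nodes $p,q$, the flow $g^q-g^p$, and the flows $g^v-g^p$ for $v\in Y$. Then recall that $c_Y\le c_X$. □

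For $U\subseteq V$ and $u,v\in U$, let $\kappa_U(u,v)$ be the maximum flow value from $u$ to $v$, using only arcs inside $U$, with capacities $F$. Put $\kappa_U(u,u)=\infty$. The next lemma adapts the fact that narrow cuts do not cross [1, 11].

**Lemma 3** *For all $u,v\in X$, we have $\max\{\kappa_V(u,v),\kappa_V(v,u)\}\ge1/2$. If $u\prec v$, then $\kappa_V(u,v)\ge1$.*

**Proof.** The second claim follows from $0\le g^v-g^u\le F$.

If the first fails, there are sets $P,Q$, with $u\in P\setminus Q$ and $v\in Q\setminus P$, each entered by less than $1/2$ unit of $F$. The flow $g^u$ forces $s\in P$, and the flow $F-g^v$ forces $t\notin P$. The same holds for $Q$.

Let $\partial(S)$ be the total amount of $F$ entering or leaving $S$. The net outflow of each of $P$ and $Q$ is one, so $\partial(P),\partial(Q)<2$. The set $P\setminus Q$ contains $u$, but neither $s$ nor $t$, so $\partial(P\setminus Q)\ge2$. Likewise $\partial(Q\setminus P)\ge2$. This contradicts the standard cut inequality $\partial(P\setminus Q)+\partial(Q\setminus P)\le\partial(P)+\partial(Q)$. □

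### 3.2 Cells and strings

A set with a cheap certificate can have a large diameter, since travelling backwards may be expensive. We therefore split it into parts within which all moves are cheap.

**Definition 2** *A cell with budget $\theta$ is a non-empty set of diameter at most $\theta$, together with a certificate of value at most $\theta$. A string is a sequence of cells $C_1,\dots,C_m$, with budgets $\theta_1,\dots,\theta_m$, which forms a layering of its union and satisfies*
$$c(u,v)\le\theta_j+\theta_{j+1}\qquad(u\in C_j,\ v\in C_{j+1}).$$
*The length of the string is $\theta_1+\dots+\theta_m$.*

We use the same symbol for a string and its node set. In a string of length at most $\Delta$, the triangle inequality gives
$$c(u,v)\le2\Delta\qquad(u\in C_i,\ v\in C_j,\ i\le j).\tag{3}$$

**Lemma 4** *Given a cell $C$ with budget $\theta$, one can find a tour of $C$, ignoring precedences, of cost $O(\theta)$.*

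**Proof.** If $s\ne t$, add one unit on the arc $(t,s)$ to $F$. We now have a circulation of $c_C$-cost at most $2\theta$.

Let $S\subset V$, $u\in C\cap S$ and $v\in C\setminus S$. If $t\notin S$, at least one unit of $F-g^u$ leaves $S$. If $s\in S$, at least one unit of $g^v$ does. Otherwise the new arc leaves $S$. So the connectivity between any two nodes of $C$ is at least one.

Scale the circulation to integers, remove the nodes outside $C$ using Theorem 2, and scale back. The $c_C$-cost does not increase. This shows that a circulation as in Theorem 1 exists with cost at most $2\theta$. □

**Proposition 1** *A set $X$ with a certificate of value at most $\Delta$ can be arranged as a string of length at most $32\lambda^2\Delta$.*

**Proof.** Put $\eta=1/(8\lambda)$. We build a binary tree of sets $U\subseteq V$ that meet $X$, with root $V$. Each $U$ comes with an ordered partition $(U^-,U,U^+)$ of $V$. Call an arc *backward* if it goes from a later part to an earlier one. At depth $d$, we maintain that:

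- $|X\cap U|\le n/2^d$, so that $d<\lambda$;
- the backward arcs carry at most $2d\eta\le1/4$ units of $F$.

Consider such a set $U$. For $u,v\in X\cap U$, write $u\Rightarrow v$ if $\kappa_U(u,v)\ge\eta$. This relation is transitive, by the max-flow min-cut theorem. A dipath that leaves $U$ and returns must use a backward arc, so $\kappa_U(u,v)\ge\kappa_V(u,v)-1/4$. By Lemma 3, $\Rightarrow$ is therefore a total preorder that extends $\prec$.

Choose an equivalence class $C$ such that the union $L$ of the earlier classes, and the union $R$ of the later ones, each contain at most half of $X\cap U$.

There is a set $Z\subseteq U$ with $Z\cap X=L$ that is entered by less than $\eta$ units from $U\setminus Z$. If $L=\emptyset$, take $Z=\emptyset$. Otherwise take $u\in C$ and $v$ in the last class of $L$, and let $Z$ be the sink side of a minimum $(u,v)$-cut in $U$. Its capacity is less than $\eta$. Hence $Z$ contains every $v'$ with $v'\Rightarrow v$, and no $u'$ with $u\Rightarrow u'$, as required. In the same way, there is a set $Z'\subseteq U$ with $Z'\cap X=L\cup C$ that is entered by less than $\eta$ units from $U\setminus Z'$. (If $R=\emptyset$, take $Z'=U$.)

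If $L\neq\emptyset$, the left child of $U$ is $Z$, with the partition
$$\bigl(U^-,\ Z,\ (U\setminus Z)\cup U^+\bigr).$$
If $R\ne\emptyset$, the right child is $U\setminus(Z\cup Z')$, with the partition
$$\bigl(U^-\cup Z\cup Z',\ U\setminus(Z\cup Z'),\ U^+\bigr).$$
Each new backward arc lies inside $U$ and enters $Z$ or $Z'$. So both properties are maintained.

Next we make $C$ into a cell. Let $\gamma(U)$ be the $c_X$-cost of $F$ on the arcs inside $U$. Decomposing a flow into dipaths shows that
$$u\Rightarrow v\quad\text{implies}\quad c(u,v)\le\gamma(U)/\eta.\tag{4}$$
In particular, $\operatorname{diam}(C)\le\gamma(U)/\eta$.

At most $1/4$ unit enters $U^-$, so at most $5/4$ units leave it. The reverse holds for $U^+$. Thus the arcs with exactly one end in $U$ carry at most three units. Identify all nodes outside $U$ with one fixed node of $C$, and discard loops. Doing this in $F$ and in each $g^v$ with $v\in C$ gives a certificate for $C$. Its value is at most
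$$\gamma(U)+3\operatorname{diam}(C)\le4\gamma(U)/\eta.$$
We therefore give $C$ the budget $4\gamma(U)/\eta=32\lambda\gamma(U)$.

List the cells recursively: those of the left subtree, then $C$, then those of the right subtree. This is a layering of $X$, because each preorder extends $\prec$. Of two consecutive cells, one belongs to an ancestor of the other's tree node. Applying (4) at that ancestor gives the inequality in Definition 2.

Finally, the sets $U$ at any one depth are disjoint, so their values $\gamma(U)$ sum to at most $\Delta$. There are at most $\lambda$ depths. □

### 3.3 Layering a partial order

To apply Lemma 2, we need sets that are bounded both below and above in the order. The next lemma supplies the lower bounds.

**Lemma 5** *Every $W\subseteq V$ has a layering into $\lambda^2$ parts with the following property. For each part $L$ and each $v\in L$, the set $\{u\in L:u\preceq v\}$ has a lower bound in $W$.*

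**Proof.** Write $I(v)=\{u\in W:u\preceq v\}$. We remove nodes in rounds. In each round, remove simultaneously every $v$ for which the remaining part of $I(v)$ has a lower bound in the original set $W$. These nodes form an ideal of the remaining set, and we take them as the next part.

It suffices to show that, after $j\lambda$ rounds, all nodes with $|I(v)|<2^j$ have gone. This is vacuous for $j=0$. Suppose it holds for $j$, and let $v$ be a remaining node with $|I(v)|<2^{j+1}$. Let $Z_0$ be the remaining part of $I(v)$.

Each $u\in Z_0$ has $I(u)\subseteq I(v)$ and $|I(u)|>|I(v)|/2$. By averaging, for any non-empty $Z_i\subseteq Z_0$, some $p_i\in I(v)$ satisfies $p_i\preceq u$ for more than half of the nodes $u\in Z_i$. Let $Z_{i+1}$ consist of the other nodes of $Z_i$. We reach the empty set within $\lambda$ steps.

Each $Z_i$ is an ideal of the remaining set, and $p_i$ is a lower bound for $Z_i\setminus Z_{i+1}$. So, once $Z_{i+1}$ has gone, one more round removes all of $Z_i$. Hence $v$ is removed within $\lambda$ further rounds. □

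For the upper bounds we give two constructions. Fix a partition of $V$ into $w$ chains, using Dilworth's theorem. The *weight* $\omega(X)$ is the number of these chains that meet $X$.

**Lemma 6** *Every $L\subseteq V$ has:*

*(a) a layering into $\lambda$ parts, in which each part $L'$ is a union of sets $\{u\in L':u\preceq v\}$, with $v\in L'$, whose cardinalities sum to at most $2|L'|$;*

*(b) a layering in which each part has a greatest element, and the weights of the parts sum to at most $\lambda\,\omega(L)$.*

**Proof.** In both cases, let $R$ be the set of nodes not yet placed in a part, and put $R_v=\{u\in R:u\preceq v\}$ for $v\in R$.

(a) Start with all nodes of $R$ unmarked. While some $R_v$ has at least half of its nodes unmarked, select it and mark its nodes. The marked nodes form the next part, and the selected sets have the required total cardinality. Removing the part more than halves every surviving $R_v$. So $\lambda$ parts suffice.

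(b) For each chain $K$ of the fixed partition, let $N_K$ count the nodes $v\in R$ for which $R_v$ meets $K$. Then $\sum_{v\in R}\omega(R_v)=\sum_KN_K$. Consider the potential $\sum_K H(N_K)$, where $H(m)=1+1/2+\dots+1/m$ and $H(0)=0$. Initially it is at most $\lambda\,\omega(L)$, and removing nodes never increases any $N_K$.

Sort the nodes counted by $N_K$ in non-increasing order of $|R_v\cap K|$. The sets $R_v\cap K$ are nested. So, if $v$ is the $i$th node, removing $R_v$ reduces $N_K$ to at most $i-1$. Summed over all choices of $v$, the decrease in $H(N_K)$ is at least
$$\sum_{i=1}^{N_K}\bigl(H(N_K)-H(i-1)\bigr)=N_K.$$
Hence, for some $v$, removing $R_v$ decreases the potential by at least $\omega(R_v)$. Take this $R_v$ as the next part, and repeat. □

### 3.4 The children of a string

The *representative* of a cell is its lowest-numbered node. For a string $X$, let $a(X)$ and $b(X)$ be the representatives of its first and last cells. Its *imbalance* is $\mu(X)=e_{b(X)}-e_{a(X)}$. For a family $\mathcal F$ of strings, counted with multiplicity, put $\mu(\mathcal F)=\sum_{X\in\mathcal F}\mu(X)$.

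If the entries of a vector $\mu$ sum to zero, let $\|\mu\|$ be the minimum $c$-cost of a flow with net outflows $\mu$. This function is subadditive and positively homogeneous, though not symmetric, and $\|e_u-e_v\|=c(u,v)$. Thus $\|\mu(\mathcal F)\|$ is the least cost of linking the ends of the strings in $\mathcal F$ to their beginnings, in any pairing.

Fix an integer $\beta\ge2$, and put $M=35\beta\lambda^5$.

**Proposition 2** *Let $X$ be a string of length at most $\beta\Delta$, where $\Delta>0$. One can cover $X$ with strings of length at most $\Delta$, called its children, in either of the following ways.*

*(a) There is a layering $(L_1,\dots,L_M)$ of $X$. Each child is an ideal of one layer, and the cardinalities of the children sum to at most $2|X|$. There are also vectors $\mu_1(X),\dots,\mu_M(X)$, each of the form $e_u-e_v$ with $u,v\in X$, which sum to $\mu(X)$ and satisfy*
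$$\|\mu(\mathcal Y)-\mu_j(X)\|\le(2+|\mathcal Y|)\,\beta\Delta\tag{5}$$
*for every family $\mathcal Y$ of distinct children in $L_j$, including the empty family.*

*(b) The children form a layering of $X$, and their weights sum to at most $M\omega(X)$. If $u$ lies in an earlier child than $v$, then $c(u,v)\le2\beta\Delta$.*

**Proof.** Scan the cells in order and collect them into groups. Start a new group whenever adding the next cell would take the total budget above $\Delta$. Any two consecutive groups have total budget above $\Delta$, so there are at most $2\beta$ groups. Each group is either *short*, with total budget at most $\Delta$, or consists of one *large* cell, with budget above $\Delta$.

Each short group becomes one child, and occupies one layer.

Split each large cell into *windows*, according to the value of $\lfloor32\lambda^2\tau(v)/\Delta\rfloor$, where $\tau$ comes from the cell's own certificate. The windows form a layering of the cell. A large cell with budget $\theta$ has at most $33\lambda^2\theta/\Delta$ windows, so there are at most $33\beta\lambda^2$ in all.

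Apply Lemma 5 to each window, and then the corresponding part of Lemma 6 to each resulting set. This yields the selected sets in case (a), or the parts in case (b). Each of them lies between two nodes of a single window. By Lemma 2, it has a certificate of value at most $\Delta/(32\lambda^2)$. By Proposition 1, it can be arranged as a string of length at most $\Delta$. These strings are the remaining children.

In case (b), the total weight is at most $(2\beta+33\beta\lambda^5)\,\omega(X)\le M\omega(X)$, and the bound on costs follows from (3).

In case (a), there are at most $2\beta+33\beta\lambda^5\le M$ non-empty layers. List these first, and pad with empty layers. The claims about ideals and cardinalities follow from Lemma 6.

Put $z_0=a(X)$. For a non-empty layer $L_j$, let $z_j$ be the representative of the last cell of its group. For an empty layer, put $z_j=b(X)$. The vectors $\mu_j(X)=e_{z_j}-e_{z_{j-1}}$ sum to $\mu(X)$. By (3),
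$$\|-\mu_j(X)\|=c(z_{j-1},z_j)\le2\beta\Delta,$$
which proves (5) for $\mathcal Y=\emptyset$.

If $L_j$ lies in a large cell, each child $Y$ in it has $\|\mu(Y)\|=c(b(Y),a(Y))\le\beta\Delta$, by the bound on that cell's diameter. Then (5) follows from subadditivity. If $L_j$ is a short group $Y$, then $b(Y)=z_j$, and (3) gives $\|\mu(Y)-\mu_j(X)\|=c(z_{j-1},a(Y))\le2\beta\Delta$. □

## 4 Rounding

### 4.1 Preliminaries

By Lemma 1 and Proposition 1, it remains to order the nodes of a single cell. Fix a cell $C$ with budget $\theta$, and a tour of $C$ of cost $T=O(\theta)$ from Lemma 4. A *lap* is one traversal of this tour, from a fixed base node. Set
$$\beta=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}.$$
Any ordering of $C$ costs at most $n\theta$. We can therefore assume that $\theta>0$, and that $n$ is large enough for $\beta\le\sqrt n$ to hold.

It is convenient to work with walks. A walk *serves* a node at the first visit at which all of its predecessors in $C$ have been served. If a walk serves all of $C$, the order of service respects the precedences and costs no more than the walk.

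A set $Y\subseteq C$ is *ready* if every predecessor in $C$ of a node of $Y$ either belongs to $Y$ or has been served. A ready set stays ready. Each lap serves at least one more node of every unfinished ready set. So $m$ laps finish, simultaneously, all ready sets with at most $m$ nodes.

Small children will be served by laps. For larger children, we need to link many strings into one walk, which is cheap only if their imbalances nearly cancel. We arrange this by delaying the strings relative to one another.

### 4.2 Choosing delays

Extend $\mu_j(X)$ to all integers $j$, with period $M$.

**Lemma 7** *Let $\mathcal F$ be a family of strings in $C$, each decomposed as in Proposition 2(a). In polynomial time, one can find delays $d(X)\in\{0,\dots,M-1\}$ such that, for every integer $\ell$,*
$$\Bigl\|\sum_{X\in\mathcal F}\mu_{\ell-d(X)}(X)-\frac{\mu(\mathcal F)}M\Bigr\|\le8M\lambda^2T.\tag{6}$$

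**Proof.** Number the nodes of $C$ along the tour. A *dyadic interval* consists of the nodes in positions $i2^r+1,\dots,(i+1)2^r$, for some $i\ge0$ and $0\le r<\lambda$. Each node lies in at most $\lambda$ such intervals. Each initial segment of the tour is a disjoint union of at most $\lambda$ of them.

Introduce variables $y_{X,d}\in[0,1]$ with $\sum_dy_{X,d}=1$ for each $X$, and start with $y_{X,d}=1/M$. For $\ell=1,\dots,M$, consider the vector
$$\sum_{X,d}y_{X,d}\,\mu_{\ell-d}(X).$$
Initially it equals $\mu(\mathcal F)/M$. Call the sum of its entries over a dyadic interval a *row*. The coefficients of the rows lie in $\{0,\pm1\}$, and each variable occurs in at most $2M\lambda$ rows.

Suppose that $m>0$ variables are fractional. Call a row *active* if more than $4M\lambda$ of them occur in it. There are fewer than $m/2$ active rows. At most $m/2$ of the equations $\sum_dy_{X,d}=1$ contain a fractional variable, since each such equation contains at least two.

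Fix the integral variables, and fix the active rows at their current values. Together with the above equations, this imposes fewer than $m$ equations on the $m$ other variables. At a vertex of the resulting polytope, at least one more variable is therefore integral. Move to such a vertex, and repeat. Active rows retain their initial values, so the linear systems have polynomial encoding length.

The final integral vector defines the delays. After a row ceases to be active, it changes by at most $4M\lambda$.

Let $\xi$ be the vector inside (6), and let $P_j$ be the sum of its first $j$ entries along the tour. Then $|P_j|\le4M\lambda^2$ and $P_{|C|}=0$. Put $P_j+4M\lambda^2$ units on the tour arc leaving the $j$th node. This flow has net outflows $\xi$, and costs at most $8M\lambda^2T$. □

### 4.3 The square-root bound

**Proposition 3** *In polynomial time, one can find an ordering of $C$ that respects the precedences and costs at most $\sqrt n\cdot2^{O(\sqrt{\log n\log\log n})}\,\theta$.*

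**Proof.** The proof has three steps. We construct a walk, bound its linking costs, and then add up all costs.

Let $k$ be the least integer with $\beta^k\ge\sqrt n$, and put $\delta=\theta/\beta^k$. Note that $\beta^k<\beta\sqrt n\le n$. The procedure $\mathrm{Route}(\mathcal F,i)$ receives a family of ready strings, each of length at most $\beta^i\delta$. It produces a closed walk from the base node, after which all their nodes are served. We call it with $i=k$ and the string consisting of the single cell $C$.

Suppose first that $i=0$. Take the tour, an arc $(a(X),b(X))$ for each $X\in\mathcal F$, and an integral minimum-cost flow with net outflows $\mu(\mathcal F)$. By the triangle inequality, this flow can be taken inside $C$. The union is a connected Eulerian multigraph, and we follow an Euler circuit.

In place of the arc $(a(X),b(X))$, walk from $a(X)$ through the nodes of $X$, cell by cell and respecting the precedences, and then to $b(X)$. This serves $X$. By (3), it costs at most $2\delta(|X|+1)\le4\delta|X|$. So the call costs at most
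$$T+\|\mu(\mathcal F)\|+4\delta\sum_{X\in\mathcal F}|X|.\tag{7}$$

Now suppose that $i\ge1$. Apply Proposition 2(a) to each string, with $\Delta=\beta^{i-1}\delta$, and choose delays by Lemma 7. Then, for $\ell=1,\dots,2M$:

1. For each $X\in\mathcal F$ with $1\le\ell-d(X)\le M$, collect the children of $X$ in layer $\ell-d(X)$.
2. Make $\beta^{i-1}$ laps.
3. Call $\mathrm{Route}(\mathcal F_\ell,i-1)$, where $\mathcal F_\ell$ consists of the collected children with at least $\beta^{i-1}$ nodes.

A child is ready when it is collected. Indeed, its parent is ready, the earlier layers of the parent have been served, and the child is an ideal of its own layer. Step 2 then serves the children with fewer than $\beta^{i-1}$ nodes, and step 3 serves the others. So the procedure is correct, by induction on $i$ and $\ell$. Overlaps between strings do not affect this argument.

We next bound the linking costs. There are $(2M)^{k-i}$ calls at level $i$. The cardinalities of all their strings sum to at most $2^{k-i}n$. If $m_i$ is the number of these strings, then
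$$m_i\,\beta^i\le2^{k-i}n.\tag{8}$$
For $i<k$ this follows from the rule in step 3, and for $i=k$ from $\beta^k\le n$.

Consider a call at level $i\ge1$. Apply (5) to each $X\in\mathcal F$, taking $\mathcal Y$ to be its children in $\mathcal F_\ell$. (This family is empty when $\ell-d(X)$ is out of range.) We obtain
$$\Bigl\|\mu(\mathcal F_\ell)-\sum_{X\in\mathcal F}\mu_{\ell-d(X)}(X)\Bigr\|\le\bigl(2|\mathcal F|+|\mathcal F_\ell|\bigr)\beta^i\delta.$$
Together with (6), this gives
$$\|\mu(\mathcal F_\ell)\|\le\frac{\|\mu(\mathcal F)\|}M+8M\lambda^2T+\bigl(2|\mathcal F|+|\mathcal F_\ell|\bigr)\beta^i\delta.$$

Let $\Psi_i$ be the sum of $\|\mu(\mathcal F)\|$ over the calls at level $i$. Summing over $\ell$ and over these calls, and using (8) and $\beta\le M$, we get
$$\begin{aligned}\Psi_{i-1}&\le2\Psi_i+16M^2\lambda^2T\,(2M)^{k-i}+(4Mm_i+m_{i-1})\,\beta^i\delta\\&\le2\Psi_i+2^{k-i}\bigl(16M^{k+1}\lambda^2T+6Mn\delta\bigr).\end{aligned}$$
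The initial string has only one cell, so $\Psi_k=0$. Hence
$$\Psi_0\le k\,2^{k-1}\bigl(16M^{k+1}\lambda^2T+6Mn\delta\bigr).$$

Finally, we add up. At each level $i\ge1$, step 2 uses $(2M)^{k-i+1}\beta^{i-1}\le(2M)^k$ laps in total. By (7), the whole walk therefore costs at most
$$(k+1)(2M)^kT+\Psi_0+2^{k+2}n\delta.$$
Since $T=O(\theta)$ and $n\delta\le\beta^k\theta\le M^k\theta$, this is $O\bigl(k\lambda^2M(2M)^k\theta\bigr)$. Now
$$(2M)^k=(70\lambda^5)^k\beta^k<(70\lambda^5)^k\beta\sqrt n,$$
and $k=O(\sqrt{\log n/\log\log n})$. The stated bound follows.

There are $n^{1/2+o(1)}$ calls and at most $n^{1+o(1)}$ strings. Certificates are obtained only by subtracting flows and identifying nodes, so their entries keep a common denominator and their total flow never grows. The running time is therefore polynomial. □

### 4.4 Width, height and the main theorem

When the width is small, the children can simply be visited one after another.

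**Proposition 4** *In polynomial time, one can find an ordering of $C$ that respects the precedences and costs at most $w\cdot2^{O(\sqrt{\log n\log\log n})}\,\theta$.*

**Proof.** This time, let $k$ be least with $\beta^k\ge n$, and put $\delta=\theta/\beta^k$. Start with $C$ at level $k$, and apply Proposition 2(b) recursively. The strings at level $i$ form a layering of $C$ and have length at most $\beta^i\delta$. Their total weight, and hence their number, is at most $M^{k-i}w$.

Visit the strings at level 0 in order, each one cell by cell and respecting the precedences. By (3), a step within such a string costs at most $2\delta$. Any other step joins consecutive children of a string at some level $i\ge1$. There are at most $M^{k-i+1}w$ such steps for a given $i$, each costing at most $2\beta^i\delta$. The total is at most
$$2n\delta+2k\beta M^kw\delta\le\bigl(2+2k\beta(35\lambda^5)^kw\bigr)\theta.$$
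Again $k=O(\sqrt{\log n/\log\log n})$. □

**Theorem 4** *Given a metric SOP instance, one can find in deterministic polynomial time a feasible path of cost at most*
$$\min\{\sqrt n,\,w,\,h\}\cdot2^{O(\sqrt{\log n\log\log n})}\cdot\mathrm{LP}_3.$$

**Proof.** Solve the relaxation of MCF3. By Lemma 1 and Proposition 1, arrange $V$ as a string of length at most $32\lambda^2\,\mathrm{LP}_3$.

For each cell, take the cheapest of three orderings: those of Propositions 3 and 4, and the one obtained from $h$ laps. The last serves the whole cell, since each lap serves all minimal unserved nodes, and it costs $O(h\theta)$.

Concatenating the chosen orderings gives a feasible path. The steps between cells cost at most twice the length of the string in total. Summing over the cells gives the result. □

## 5 Lower Bounds

We now show that the exponents in Theorem 4 cannot be reduced, and that MCF3 cannot be replaced with MCF2.

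### 5.1 Instances built from words

Take $N$ words in $\{0,1,*\}^m$, none consisting only of stars. A set of words is *compatible* if there is no position in which one has a 0 and another has a 1.

Create *columns* $1,\dots,mN$, each with two *sites*, labelled 0 and 1. Write each word $N$ times in succession, to obtain its *extension*. Whenever the extension has a bit in position $i$, place a node at the corresponding site of column $i$. The nodes arising from one word form a chain, ordered by column. Different chains are incomparable. We may also place free nodes at the sites.

Put node $1$ in column 0 and node $n$ in column $mN+1$. For distinct $u,v$, set $c(u,v)=0$ if they share a site, or if $u$ lies in an earlier column than $v$. Otherwise set $c(u,v)=1$. The relation "$c(u,v)=0$" is transitive, so the instance is metric.

**Lemma 8** *(a) If there are no free nodes, and the words can be partitioned into $\chi$ compatible sets, then $\mathrm{OPT}\le\chi-1$.*

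*(b) If some $N'$ of the words include no compatible set with more than $\alpha$ members, then $\mathrm{OPT}\ge N'/(\alpha+1)-1$.*

**Proof.** (a) The chains of a compatible set can be visited together, column by column, at no cost. Moving on to the next set costs at most one.

(b) Delete the arcs of cost one from an optimal path. This leaves $P=\mathrm{OPT}+1$ *passes*, each using at most one site per column. Each of the $N'$ chains consists of $N$ *blocks*, one for each copy of its word.

A chain is visited in order, so at most $P-1$ of its blocks are split between passes. For a given pass and a given $j$, the words whose $j$th blocks lie wholly in that pass are compatible. Counting blocks gives
$$N'N\le N'(P-1)+\alpha PN\le(\alpha+1)PN.\qquad\square$$

### 5.2 Hardness of approximation

**Theorem 5** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the optimal value of a metric SOP instance within $\max\{\sqrt n,w,h\}^{1-\varepsilon}$. This holds even if all costs are 0 or 1, and the order on $V\setminus\{1,n\}$ consists of mutually incomparable chains.*

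**Proof.** Fix an integer $r\ge5/\varepsilon$, and put $\eta=1/r$. Let $G$ be a graph on $\nu$ vertices, as in Theorem 3. We encode a standard graph power of $G$ by words.

Give each vertex a word with one position per edge. In that position, one end of the edge has a 0, the other has a 1, and all other vertices have a star. Append a 0 to every word. Each word now has at most $\nu$ bits.

For each $r$-tuple of vertices, concatenate the words of its members. Build an instance, without free nodes, from these $N=\nu^r$ words. A set of tuples is compatible exactly when, in each coordinate, the vertices that occur form a stable set.

Each chain has at most $r\nu N$ nodes. So $\sqrt n$, $w$ and $h$ are all $O(N^{1+\eta})$, and the ratio in the theorem is $O(N^{1-4\eta})$.

If $G$ can be coloured with at most $\nu^\eta$ colours, classify the tuples by their sequences of colours. Lemma 8(a) gives $\mathrm{OPT}<N^\eta$.

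Suppose instead that $G$ needs at least $\nu^{1-\eta}$ colours. Delete stable sets with more than $2\nu^\eta$ vertices for as long as possible. Fewer than $\nu^{1-\eta}/2$ sets are deleted. The remaining graph therefore has at least $\nu^{1-\eta}/2$ vertices, and its stable sets have at most $2\nu^\eta$ vertices. Apply Lemma 8(b) to the tuples of its vertices, with $N'\ge2^{-r}N^{1-\eta}$ and $\alpha=2^rN^\eta$. This gives $\mathrm{OPT}=\Omega(N^{1-2\eta})$.

The two cases differ by a factor $\Omega(N^{1-3\eta})$. For large $\nu$, an approximation with the stated ratio would distinguish them. □

### 5.3 The gap of MCF3 and MCF4

The next result needs no complexity assumption.

**Theorem 6** *The integrality gaps of MCF3 and MCF4 on metric instances are $\Omega(\sqrt{n/\log n})$.*

**Proof.** Take all $N=2^m$ words in $\{0,1\}^m$, where $m\ge3$. Each site then holds $N/2$ chain nodes, and we add eight free nodes to it. We have $n=\Theta(N^2\log N)$, and Lemma 8(b) gives $\mathrm{OPT}\ge N/2-1$. It suffices to show that $\mathrm{LP}_4\le3$. We first construct a solution of the relaxation of MCF3, and then adjust it to satisfy (2).

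For $z\in\{0,1\}^{mN}$, define four *tracks* by adding to $z$, modulo 2, the sequences $000\cdots$, $111\cdots$, $0101\cdots$ and $1010\cdots$. A track selects one site in each column, and each site lies on two tracks. Any two sites in consecutive columns lie together on exactly one track. Since $mN$ is even, this also holds for the first and last columns.

At each site, independently and uniformly at random, distribute the nodes into two lists, one for each track through the site. Each list consists of two free nodes, then $N/4$ chain nodes, then two free nodes. The random path $P(z)$ starts at node $1$, follows the four tracks in uniformly random order, and ends at node $n$. On each track, it visits the lists column by column. Its cost is three, and all its arcs lie in $A$.

Let $x$ be the expected incidence vector of $P(z)$. It does not depend on $z$. This is clear inside sites, and at nodes $1$ and $n$. Two sites in consecutive columns are joined by one arc. A site in the last column is joined to a site in the first by $3/4$ of an arc on average. In both cases, the flow is spread evenly over the pairs of free nodes.

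For a free node $v$, put $P_v=P(0)$. For a node $v$ in the chain with extension $z$, let $P_v$ be $P(z)$ conditioned on that whole chain lying on track $z$. The conditioning does not change $x$. Indeed, it changes neither the distribution of the unordered pair of lists at a site, nor that of the positions of the free nodes.

Let $g^v$ be the expected incidence vector of the part of $P_v$ from $1$ to $v$. Put $g^1=0$, $g^n=x$, and $f^{pq}=g^q-g^p$ for $(p,q)\in B^-$. All nodes of a chain use the same random path, which visits that chain in order. So the constraints of MCF2 hold. The equations (1) hold by telescoping.

Now for the adjustment. For incomparable $u,v$, define the symmetric quantity
$$\rho(u,v)=\begin{cases}(N/4-1)/(N/2-1)&\text{if both are chain nodes,}\\1/2&\text{otherwise.}\end{cases}$$
Fix $v\notin\{1,n\}$ and a site $S$. Let $\sigma$ be $1$, $0$ or $-1$, according as $S$ lies before, in or after the column of $v$. Let $\phi$ be the probability that the track of $v$ in $P_v$ passes through $S$. For $u\in S$ incomparable with $v$, the outflow of $g^v$ at $u$ is
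$$\Pr(u\text{ precedes }v\text{ in }P_v)=\tfrac12+\tfrac12\,\sigma\phi\,\rho(u,v).\tag{9}$$
For $\sigma\ne0$, this holds because the two nodes share a track with probability $\phi\rho(u,v)$, and different tracks come in either order with equal probability. For $\sigma=0$, we also use the symmetry of reversing the lists at a site.

Suppose that $\sigma\neq0$ and $\phi<1$. Then either $v$ is free, or $\phi=0$. In both cases, $S$ contains no node comparable with $v$, and $g^v=(1/2+\sigma\phi/4)\,x$ on the arcs inside $S$.

Take the circulation that sends $(1-\phi)\rho(u,v)/2$ units from each $u\in S$, divided evenly among the other nodes of $S$ of the same kind (chain or free). The flow $x$ sends at least $1/2$ unit from $u$ to these nodes, also evenly. Since $\rho\le1/2$, the circulation is at most $(1-\phi)x/2$. Add $\sigma$ times this circulation to $g^v$. We still have $0\le g^v\le x$.

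Make this change for all such $v$ and $S$. Along a chain, the circulation used at a given site is fixed and $\sigma$ is non-decreasing. So the flows $f^{pq}$, redefined from the new $g^v$, stay non-negative. The changes to $g^v$ touch neither $v$ nor any node comparable with it. Hence the constraints of MCF3 still hold.

The outflow in (9) has now become $1/2+\sigma\rho(u,v)/2$. Exchanging $u$ and $v$ reverses the sign of $\sigma$, so (2) holds. □

### 5.4 The gap of MCF1 and MCF2

**Proposition 5** *The integrality gaps of MCF1 and MCF2 are $\Omega(n)$, even on symmetric metric instances.*

**Proof.** Take two locations, with cost one between them and cost zero within each. Put nodes $1$ and $n$ at the first. For odd $m$, take a chain $v_1\prec\dots\prec v_m$ that alternates between the locations, starting at the first. Add $r=m+2$ free nodes at each location. Then $n=3m+6$ and $\mathrm{OPT}\ge m-1$.

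Ignoring precedences, choose a Hamiltonian path from $1$ to $n$ of cost two, in which every non-free node is adjacent only to free nodes of its own location. Permute the free nodes of each location uniformly at random, and let $x$ be the expected incidence vector.

Then $x$ equals $1/r$ on each arc of $A$ joining a non-free node and a free node of the same location. It equals $1/r^2$ on each arc joining free nodes of different locations.

Route the commodity $(v_i,v_{i+1})$ evenly over the dipaths $v_i,u,u',v_{i+1}$, where $u$ and $u'$ are free nodes at the locations of $v_i$ and $v_{i+1}$, respectively. Route $(1,v_1)$ and $(v_m,n)$ evenly through single free nodes of the first location. For a free node $u$, route $(1,u)$ and $(u,n)$ along the initial and final parts of the random path, and take expectations. All constraints of MCF2 hold, so $\mathrm{LP}_1\le\mathrm{LP}_2\le2$. □

Table 1 collects the results.

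| metric SOP | worst-case ratio |
|---|---|
| gap of MCF1 and MCF2 | $\Omega(n)$ |
| gap of MCF3 and MCF4 | $\Omega(\sqrt{n/\log n})$, and at most $n^{1/2+o(1)}$ |
| polynomial-time approximation | $n^{1/2+o(1)}$ attainable, $n^{1/2-\varepsilon}$ NP-hard |

Table 1: Summary of the bounds.

## 6 Conclusion

We have determined the exponent of approximability of the metric SOP, assuming P ≠ NP, and shown that an existing compact formulation attains it. The PD equations enter the proof only through Lemma 1. They make the initial flows $g^v$ increase along the order, so that a fractional solution can be restricted to any interval. The IP equations improve the bounds in the experiments of [17], but they leave the worst-case exponent unchanged.

Our guarantees are asymptotic, and the lower-order factors are too large to be useful at practical instance sizes. We do not know whether the factor $2^{O(\sqrt{\log n\log\log n})}$ in Theorem 4 can be made polylogarithmic, or whether the gap of MCF3 is bounded by a function of the width alone. Our results also do not cover the capacitated problem of [12, 17], since the rounding does not control the load of the vehicle.
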